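# An Exponential Cutoff for Factorized Diffusion Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorized diffusion map replaces a density $p$ by the product $q$ of its block marginals. It is justified by an error bound proportional to $\eta=\mathrm{KL}(p\|q)$. We determine how much dependence it tolerates and how far any estimator can improve on it. We work with the continuum diffusion operator on the torus of dimension $d\ge3$. We assume a known partition into blocks of bounded size, smooth positive marginals, an eigengap, and $|p/q-1|\le1/2$. Eigenfunctions are compared under the stationary law of the diffusion.

For the usual random-walk normalization there is a cutoff at $\eta=e^{-D}$, where $D$ is the KL divergence of the normalized density $q^2$ from $q$. Typically $D$ is linear in $d$. For $\eta\ge e^{-D}$, every estimator has worst-case error of constant order at every sample size. The Fokker–Planck normalization has no such obstruction. For it, with known marginals, we find the minimax risk up to constants independent of $d$, $\eta$ and the sample size $n$. In fixed dimension this risk is of order $\eta(1+nη)^{-2/d}+\eta^{1+2/d}$ under both normalizations. Unknown marginals add at most the estimation rate of one block, if they have smoothness above two and $\log d$ is at most a small power of $n$.

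## 1 Introduction

Diffusion maps embed data using the leading eigenfunctions of a diffusion driven by the data density. Estimating these eigenfunctions becomes very slow as the dimension grows. Amizadeh, Valizadegan and Hauskrecht [1] proposed to split the variables into small blocks, solve the eigenproblem in each block, and multiply the solutions. For dependent blocks, they bounded the squared bias by a multiple of $\mathrm{KL}(p\|q)$. This bound also motivates their use of mutual information to propose splits.

Two questions follow. Is a small KL divergence enough when there are many blocks, which is the case the method is meant for? And can the sample be used to remove the bias?

To see what can go wrong, take one variable with two well-separated clusters, and append $d-1$ independent variables with density proportional to $e^{\cos2\pi x}$. The diffusion used in [1] is stationary for a law proportional to the *square* of the density. In high dimension, that law lives on a set of exponentially small probability under the data distribution. Dependence placed on this set costs almost no KL divergence, yet it changes the leading nontrivial eigenpair by a constant.

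We answer both questions under the assumptions of Section 3. Our lower bounds hold at every admissible $q$, even if $q$ is revealed to the estimator.

- The worst-case error lies between constant multiples of $\beta^2$ and $\beta$. Here $\beta$ is the power of the best level-$\eta$ test of $q$ against its stationary law. This gives a necessary and sufficient condition for consistency (Theorem 1 and Corollary 1).
- For the Fokker–Planck normalization in all dimensions, and for the normalization of [1] in fixed dimension, we find the order of the best possible improvement over factorization (Theorem 2). Part of the bias cannot be removed by any amount of data.
- One linear correction attains this improvement. It can also be run with estimated marginals (Theorem 3).

## 2 Related Work

The product form of diffusion eigenfunctions under independence appears in Nadler et al. [14]. It was exploited by Fergus et al. [8] and Zhang et al. [17]. The closest work to ours is [1], which treats dependent blocks but gives no lower bounds. The constant in its KL bound involves $\sup\{\|f\|_\infty:\|f\|_2\le1\}$, which is infinite over all of $L^2$, so we prove our upper bounds afresh. Khoo et al. [11] use the eigenbasis of a product reference measure for a different task, score estimation.

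The sharpest rates we know for unstructured densities concern fixed dimension and smooth joint densities. García Trillos et al. [9] obtained the minimax rate $n^{-2/(d+4)}$ in $H^1$ for $C^2$ densities, and Chen and Li [6] treat unions of manifolds. Chaubet and Divol [5] obtained the minimax $L^2$ rate $n^{-(s+1)/(2s+d)}$ for smoothness $s\ge2$ and $d\ge3$. These results neither use approximate independence nor track the dimension in their constants.

Several of our tools have known origins.

- Concentration of a log-likelihood ratio also produces the $e^D$ sample-size threshold of Chatterjee and Diaconis [4] for importance sampling.
- Laminates and oscillating test functions come from homogenization theory [13].
- In fixed dimension, the duality argument that gains a power of the volume of a perturbation is used by Capdeboscq and Vogelius [3].
- Lemma 2 is a dimension-uniform Sobolev inequality of a familiar kind [2, 12]. We prove the form we need.
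- The testing reductions are those of Le Cam and Assouad [15].

## 3 Diffusion Framework

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and fix $\gamma>0$. For a density $p$ bounded above and away from zero, define
$$L_p=p^{-\gamma}\operatorname{div}(p^\gamma\nabla)$$
through its Dirichlet form. Its stationary law is $\mu_p\propto p^\gamma$. These operators are the small-bandwidth limits of the Coifman–Lafon normalizations [7]. The continuous-time operator of [1] is $e^{tL_p}$ with $\gamma=2$, the *random-walk normalization*. The case $\gamma=1$ is the *Fokker–Planck normalization*.

Let $0=\lambda_1(p)<\lambda_2(p)\le\cdots$ be the eigenvalues of $-L_p$. Fix $m\ge2$, and let $\psi(p)$ be an $m$-th eigenfunction, chosen arbitrarily in case of multiplicity.

The coordinates are partitioned into $k\ge2$ known blocks of dimension at most $b$. A product density $q=\prod_iq_i$ is **admissible** if
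$$\max_i\|\log q_i\|_{C^2}\le M,\qquad \min_{j\ne m}|\lambda_j(q)-\lambda_m(q)|\ge\delta .$$
For $0<\eta\le1$, the densities that factorize to $q$ at cost at most $\eta$ are
$$\mathcal N(q,\eta)=\{p:\ p\text{ has block marginals }q_i,\ \ |p/q-1|\le\tfrac12,\ \ \mathrm{KL}(p\|q)\le\eta\}.$$
No smoothness bound is placed on $p/q$.

Write $L=L_q$, $\mu=\mu_q$, $\lambda_j=\lambda_j(q)$, $\lambda=\lambda_m$ and $\psi=\psi(q)$. Unmarked norms and inner products are in $L^2(\mu)$, and $\|\psi\|=1$. Put $\|g\|_{H^j}=\|(1-L)^{j/2}g\|$ for $j=1,2$. **Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $b,M,m,\delta,\gamma$ unless stated otherwise.**

Our loss $\operatorname{err}(f,g)$ is the squared sine of the angle between $f$ and $g$ in $L^2(\mu)$. Using $L^2(\mu_p)$ instead changes it by a bounded factor. The same holds for the norm $L^2(p)$ of [1], provided that $\gamma=1$ or $d$ is fixed. Define
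$$\mathrm{Bias}=\sup_{p\in\mathcal N(q,\eta)}\operatorname{err}(\psi,\psi(p)),\qquad 
R_n=\inf_{\hat\psi}\sup_{p\in\mathcal N(q,\eta)}\mathbb E_p\operatorname{err}(\hat\psi,\psi(p)).$$
The estimator $\hat\psi$ sees $n$ independent draws from $p$ and knows $q$ and $\eta$. Hence $R_n\le\mathrm{Bias}$. Define $\mathrm{Bias}^\lambda$ and $R_n^\lambda$ in the same way for the squared error in $\lambda_m(p)$.

## 4 Limits of Factorized Diffusion Maps

Proofs are in the appendices. Throughout, $q$ is admissible.

### 4.1 The Factorized Approximation

List $\mathbb Z^d$ as $\xi^1,\xi^2,\dots$ in order of increasing length, and set
$$W(N)=1+|\xi^N|^2,\qquad F(v)=\min_{\ell\in\{3,\dots,d\}}\ell\,v^{-2/\ell}.$$
The function $W$ is the squared frequency reached by $N$ modes. The function $F$ measures the energy needed to localize a function on a set of measure $v$. It is decreasing, and
$$F(2v)\ge2^{-2/3}F(v),\qquad 2\log(1/v)\le F(v)\le3v^{-2/3}.\tag{1}$$

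Let $\varphi_1,\varphi_2,\dots$ be an orthonormal eigenbasis of $L$ made of products of block eigenfunctions, with $\varphi_m=\psi$. Part (a) below rests on Lemma 2 of [1].

**Lemma 1.**

*(a) The functions $\varphi_1,\dots,\varphi_{m+1}$ depend only on a set $U$ of coordinates that is a union of at least two blocks, with $3\le|U|\lesssim1$. Moreover $\lambda_{m+1}+\|\psi\|_{C^2}\lesssim1$.*

*(b) A blockwise diffeomorphism $\Phi$ of $\mathbb T^d$ sends $\mu$ to the uniform law. Both $\Phi$ and $\Phi^{-1}$ are $O(1)$-Lipschitz, and each block of $\Phi$ has $O(1)$ second derivatives.*

*(c) $\|g\|_{H^2}^2\asymp\int(g^2+|\nabla g|^2+|\nabla^2g|_{\rm HS}^2)\,d\mu$.*

*(d) $1+\lambda_j\asymp W(j)$, and $\sum_{j\le N}1/W(j)\lesssim N/W(N)$.*

**Lemma 2.** *If $0\le\omega\le1$ and $\int\omega\,d\mu\le v\le1$, then $\int\omega g^2\,d\mu\lesssim\|g\|_{H^1}^2/F(v)$.*

### 4.2 Error Analysis

Define
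$$\beta=\sup\Big\{\int T\,d\mu:\ 0\le T\le1,\ \int T\,dq\le\eta\Big\},\qquad D=\mathrm{KL}(\mu\|q)=\sum_i\mathrm{KL}(\mu_{q_i}\|q_i).$$

**Theorem 1. Error is governed by testing power:** *For every $\gamma>0$, $n\ge1$ and $\eta\in(0,1]$,*
$$\beta^2\lesssim R_n\le\mathrm{Bias}\lesssim\beta,\qquad \beta^2\lesssim R_n^\lambda\le\mathrm{Bias}^\lambda\lesssim\beta .$$

**Corollary 1. The cutoff:** *If $\eta\ge e^{-D}$, then $R_n\gtrsim1$ and $R_n^\lambda\gtrsim1$ for all $n$. Along any sequence of problems with fixed $b,M,m,\delta,\gamma$ and arbitrary sample sizes, each of the four errors in Theorem 1 tends to zero if and only if*
$$\frac{\log(1/\eta)-D}{\sqrt{1+D}}\longrightarrow+\infty .\tag{2}$$

So in the worst case over $\mathcal N(q,\eta)$, either plain factorization is consistent or nothing is. If $\gamma\ne1$, every nonuniform block contributes a positive amount to $D$. For identical nonuniform blocks, $D$ grows linearly with their number. Any bound $\mathrm{Bias}\le C\eta$ must then have an exponentially large constant, since $C\gtrsim e^D$.

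For $\gamma=1$ we have $D=0$ and $\beta=\eta$, and the risk can be found exactly.

**Theorem 2. The minimax risk:** *For every $n\ge1$ and $\eta\in(0,1]$,*
$$\mathrm{Bias}\asymp\eta,\qquad R_n\asymp\frac{\eta}{W(\lceil n\eta\rceil)}+\frac{\eta}{F(\eta)}.\tag{3}$$
*The constants are independent of $d$ when $\gamma=1$. For $\gamma\neq1$ they may depend on $d$.*

The first term arises because only about $n\eta$ modes of the dependence can be learned. The second comes from fine oscillations on a set of measure $\eta$. These alter the effective conductivity but cannot be seen in the sample. Three special cases show the size of the possible gain.

| Regime | Order of $R_n$ |
|---|---|
| $d$ fixed, any $\gamma$ | $\eta(1+n\eta)^{-2/d}+\eta^{1+2/d}$ |
| $\gamma=1$, $d\ge\log(1/\eta)$, $n\to\infty$ | $\eta/\log(e/\eta)$ |
| $\gamma=1$, $n\eta\le d^C$ (constants depend on $C$) | $\eta$ |

In the last regime, which includes all sample sizes polynomial in $d$, plain factorization is minimax up to constants.

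### 4.3 Finding the Best Correction

The following estimator attains (3). It needs only block eigenfunctions and sample averages.

**Algorithm 1: Corrected Factorization**

1. Input $q$, $\eta$ and $X_1,\dots,X_n$. If $n\eta\le1$, return $\psi$.
2. Set $N=\lceil n\eta\rceil$. For $j\le N$ with $j\ne m$, compute
$$\hat c_j=-\frac{\gamma}{\lambda_j-\lambda}\cdot\frac1n\sum_{i=1}^n\Big[\frac{d\mu}{dq}\,(\nabla\psi\cdot\nabla\varphi_j-\lambda\psi\varphi_j)\Big](X_i).$$
3. Return $\psi+\sum_j\hat c_j\varphi_j$.

When $q$ is unknown, we estimate it from half of the sample. Let $b$ now be the largest block dimension, and put
$$r_n=\begin{cases}1/n,&b=1,\\ (\log n)/n,&b=2,\\ n^{-2(s+1)/(2s+b)},&b\ge3.\end{cases}$$
This is the squared rate achieved in [5] for a single block of smoothness $s$.

**Theorem 3. Unknown marginals:** *Suppose also that $\max_i\|q_i\|_{C^s}\le M$ for some $s>2$. There is $c=c(s,b)>0$ such that, if $\log d\le n^c$, an estimator that does not know $q$ satisfies*
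$$\sup_{p\in\mathcal N(q,\eta)}\mathbb E_p\operatorname{err}(\hat\psi,\psi(p))\lesssim r_n+\frac{\eta}{W(\lceil n\eta\rceil)}+\frac\eta{F(\eta)}.$$
*It uses the partition, $\eta$ and the class parameters. The constant also depends on $s$, and on $d$ if $\gamma\ne1$.*

Three points about scope should be noted.

(1) The target is the continuum operator, as in [1]. We make no claim about a kernel of fixed bandwidth.

(2) For $\gamma\ne1$ and growing $d$, the eigenfunction results use the stationary norm. The eigenvalue results involve no choice of norm.

(3) The lower bounds that hold for all $n$ use $C^2$ densities with no uniform bound on their derivatives. The exponential instability itself does not require roughness, as the next example shows.

## 5 A Synthetic Example

Take $\gamma=2$, $m=2$ and the product density from the introduction, with $d$ large. Make the two wells in $x_1$ deep enough that $\lambda_2$ is simple and $\psi$ depends only on $x_1$. Then $q$ is admissible uniformly in $d$.

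Take $U\ni x_1,x_2$, let $q_U$ be the marginal on $U$, and let $y$ denote the other coordinates. The average of the $\cos2\pi y_i$ has mean about $0.446$ under $q$ and about $0.698$ under $\mu$. Let $\chi(y)$ be a fixed smooth step function of this average, rising from $0$ at $0.5$ to $1$ at $0.65$. Put
$$p=q\,\big(1+t\cos(2\pi(Jx_1+x_2))\,\chi(y)/q_U\big).$$
This density has the marginals of $q$. The derivatives of $p/q$ are bounded uniformly in $d$. Hoeffding's inequality gives $\mathrm{KL}(p\|q)\le e^{-cd}$ and $\int\chi\,d\mu\ge1/2$.

Let $g(x_1)\ge0$ be a smooth bump supported where $\psi'>0$. Apply (6) below with $z=g(x_1)\sin(2\pi(Jx_1+x_2))$. Its first right-hand term has size at least $ctJ-O(t+t^2J)$, and the other terms are $O(t+t^2J)$. For a large fixed integer $J$ and a small fixed $t$, this gives $\operatorname{err}(\psi,\psi(p))\gtrsim1$. Yet distinguishing $p$ from $q$ takes exponentially many samples.

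## 6 Conclusions

Whether mutual information can justify a factorized diffusion map depends on the normalization. Under our assumptions, the random-walk normalization requires dependence below $e^{-D}$, and no estimator relaxes this requirement. The Fokker–Planck normalization admits a dimension-free KL bound, and (3) gives the order of the best improvement on it. For $\gamma\ne1$ and growing $d$, we have located the cutoff but have not closed the gap between $\beta^2$ and $\beta$ beyond it.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (b) In each block, send each coordinate to its conditional distribution function given the preceding coordinates, modulo one. This is the Knothe–Rosenblatt map. Its Jacobian is triangular, with diagonal bounded below. Its first two derivatives are bounded by admissibility.

(c) The integrated Bochner identity reads
$$\int(Lg)^2d\mu=\int\big(|\nabla^2g|^2_{\rm HS}-\nabla^2\log\mu\,(\nabla g,\nabla g)\big)d\mu .$$
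The matrix $\nabla^2\log\mu$ is block diagonal, so its operator norm is $O(1)$.

(d) The first claim follows from (b) and the min–max principle. For an integer $K\ge1$, consider the vectors $K\xi^i+a$ with $i\le j$ and $a\in\{0,\dots,K-1\}^3\times\{0\}^{d-3}$. These $K^3j$ vectors are distinct and have length at most $K(|\xi^j|+\sqrt3)$. Hence $W(N)\lesssim(N/j)^{2/3}W(j)$ for $j\le N$. Summing over $j$ proves the second claim.

(a) If $\varphi_j$ has $r$ nonconstant factors, its $2^r-1$ proper subproducts have smaller eigenvalues. Thus $r\le\log_2j$. Collect these blocks for $j\le m+1$, and add up to three more blocks if needed. By (d), $\lambda_{m+1}\lesssim1$. Elliptic regularity [10] in the bounded dimension $|U|$ then bounds $\|\psi\|_{C^2}$. ∎

**Proof of Lemma 2.** By Lemma 1(b) we may take $\mu$ uniform. We may also assume $v\le1/2$.

On the unit-length circle, $\operatorname{Ent}(g^2)\le\|g'\|^2/(2\pi^2)$ [16]. Also, for $\|g\|=1$ and $0<\tau\le1$,
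$$\operatorname{Ent}(g^2)\le\log\|g\|_\infty^2\le\log(1+2\|g'\|)\le\tau\|g'\|^2+1+\tfrac12\log(1/\tau).$$
Both inequalities tensorize by subadditivity of entropy. On $\mathbb T^d$, suppose $\|g\|=1$ and $\mu(g\ne0)\le v$. Jensen's inequality gives $\operatorname{Ent}(g^2)\ge\log(1/v)$, so
$$\log\frac1v\le\frac{\|\nabla g\|^2}{2\pi^2},\qquad \log\frac1v\le\tau\|\nabla g\|^2+d+\frac d2\log\frac1\tau .$$
If $\log(1/v)\ge2d$, take $\tau=e^4v^{2/d}$ to get $\|\nabla g\|^2\ge e^{-4}dv^{-2/d}$. Otherwise, the choice $\ell=\max(3,\lceil\frac12\log(1/v)\rceil)$ shows that $F(v)\lesssim\log(1/v)$, and the first inequality applies. In both cases
$$\|\nabla g\|^2\gtrsim F(v)\|g\|^2\quad\text{whenever }\mu(g\neq0)\le v\le\tfrac12.\tag{4}$$

For general $g$, replace $g$ by $|g|$. Let $I$ be the largest integer with $2^Iv\le1/2$. For $0\le j\le I$, choose decreasing quantiles $t_j$ with $\mu(g>t_j)\le2^jv\le\mu(g\ge t_j)$. Applying (4) to $(g-t_{j+1})_+$ and using (1),
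$$2^jv\,(t_j-t_{j+1})^2\lesssim2^{2j/3}\|\nabla g\|^2/F(v).$$
The resulting bounds on $t_j-t_{j+1}$ sum geometrically. Since $t_I\le2\|g\|$ and $vF(v)\le3$, we obtain $vt_0^2\lesssim\|g\|_{H^1}^2/F(v)$. Finally,
$$\int\omega g^2d\mu\le2vt_0^2+2\|(g-t_0)_+\|^2,$$
and (4) bounds the last term. ∎

## Appendix B: A Perturbation Lemma

We record two elementary facts. First, if $p=q(1+h)$ is a density with $|h|\le1/2$, then
$$\tfrac13\int h^2dq\le\mathrm{KL}(p\|q)\le\int h^2dq .$$
Second, $\sqrt{\operatorname{err}}$ is a metric on lines. For $w,w'\perp\psi$,
$$\operatorname{err}(\psi+w,\psi+w')\le\|w-w'\|^2,$$
and the reverse inequality holds up to a factor $4$ if $\|w\|,\|w'\|\le1$.

Let $a$ be a diagonal matrix field and $f$ a function. Assume that $1+f$ and the diagonal entries of $I+a$ lie in $[2^{-\gamma},2^\gamma]$. Consider the eigenproblem
$$\int(I+a)\nabla u\cdot\nabla z\,d\mu=\lambda'\int(1+f)uz\,d\mu\qquad(z\in H^1).\tag{5}$$
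The density $q(1+h)$ corresponds to $f=(1+h)^\gamma-1$ and $a=fI$. Put $E=|a|_{\rm op}+|f|$ and
$$[g,z]=\int(\nabla g\cdot\nabla z-\lambda gz)\,d\mu,\qquad\Lambda(g,z)=\int(a\nabla g\cdot\nabla z-\lambda fgz)\,d\mu .$$
Integration by parts gives $|[g,z]|\lesssim\|g\|\|z\|_{H^2}$.

For a linear functional $l$, let
$$Gl=-\sum_{j\ne m}\frac{l(\varphi_j)}{\lambda_j-\lambda}\varphi_j .$$
For $j\ne m$ we have $|\lambda_j-\lambda|\asymp1+\lambda_j$. Hence $G$ is bounded from the dual of $H^2$ to $L^2$, and from the dual of $H^1$ to $H^1$. Call $\dot w=G\Lambda(\psi,\cdot)$ the *linear response*.

**Lemma 3.** *There is a constant $\theta_0>0$ such that the following holds if $\|E\|\le\theta\le\theta_0$. Problem (5) has exactly one eigenvalue $\lambda'$ within $\delta/2$ of $\lambda$, and it is the $m$-th. Its eigenfunction can be written $u=\psi+w$ with $w\perp\psi$, and $|\lambda'-\lambda|+\|w\|_{H^1}\lesssim\theta$. For all $z\in H^1$,*
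$$[w,z]=-\Lambda(\psi,z)-\Lambda(w,z)+(\lambda'-\lambda)\langle\psi,z\rangle+O(\theta^2\|z\|).\tag{6}$$
*Consequently,*
$$\lambda'-\lambda=\Lambda(\psi,\psi)+O(\theta^2),\qquad\|\dot w\|_{H^1}\lesssim\theta,\qquad\|w-\dot w\|^2\lesssim\theta^2/F(\theta^2).\tag{7}$$

**Proof.** Let $\epsilon=F(\theta^2)^{-1/2}$. By (1), $\theta\lesssim\epsilon$, and $\epsilon\to0$ as $\theta\to0$, uniformly in $d$. Apply Lemma 2 to $z$ and $|\nabla z|$, and use Lemma 1(c). This gives
$$\|E(|z|+|\nabla z|)\|\lesssim\epsilon\|z\|_{H^2}.\tag{8}$$

Let $K=(1-L)^{-1}$, and let $K'$ be the corresponding resolvent for (5). For $u=K'g$ we have $\|u\|_{H^1}\lesssim\|g\|$. Testing the resolvent equation with $z=Kg'$ gives
$$\langle(K'-K)g,g'\rangle=\int\big(f(g-u)z-a\nabla u\cdot\nabla z\big)d\mu .$$
By (8), $\|K'-K\|\lesssim\epsilon$.

Let $S$ be multiplication by $\sqrt{1+f}$. By (8) and taking adjoints, $(S-1)K$ and $K(S^{-1}-1)$ have norm $O(\epsilon)$. Thus the self-adjoint operator $SK'S^{-1}$ is within $O(\epsilon)$ of $K$. By Weyl's inequality, the first $m+1$ eigenvalues move by $O(\epsilon)$. The $m$-th eigenfunction $u$ satisfies $\|(K-(1+\lambda)^{-1})u\|\lesssim\epsilon\|u\|$. So it can be normalized as $\psi+w$ with $w\perp\psi$ and $\|w\|\lesssim\epsilon$.

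Testing (5) with $\psi$ and with $w$, and using $\|\psi\|_{C^1}\lesssim1$, gives
$$|\lambda'-\lambda|\lesssim\theta,\qquad\|w\|_{H^1}\lesssim\|w\|+\theta .$$
Rearranging (5) gives (6) with the exact last term $(\lambda'-\lambda)\langle w+fu,z\rangle$. Choose $z\perp\psi$ with $(-L-\lambda)z=w$, so that $\|z\|_{H^2}\lesssim\|w\|$. Then (8) yields
$$\|w\|^2\lesssim\theta\|w\|+\epsilon(\|w\|+\theta)\|w\| .$$
For small $\theta_0$ this gives $\|w\|\lesssim\theta$, and (6) follows.

The first claim in (7) is (6) with $z=\psi$. The others follow from (6), (8) and the mapping properties of $G$. ∎

## Appendix C: Undetectable Dependence

Write $x=(x_U,y)$ and $\nu=|U|$. Since $\|\nabla\psi\|^2=\lambda\ge\delta$, some coordinate in $U$, labelled $x_1$, has $\|\partial_1\psi\|\gtrsim1$. Let $x_2$ be a coordinate of $U$ in a different block. Every block omits $x_1$ or $x_2$. Therefore a perturbation of $q$ preserves all block marginals if it integrates to zero in $x_1$ and also in $x_2$.

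Fix a nonzero $S\in C_c^\infty(0,1)$ with $|S|\le1$ and $S(1-r)=-S(r)$. For a small function $\alpha(x)$, define
$$A=\Big(\int_0^1(1+\alpha S(r))^{-\gamma}dr\Big)^{-1},\qquad B=\int_0^1(1+\alpha S(r))^\gamma dr .$$
Both are even in $\alpha$. With $c_S=\frac\gamma2\int S^2$,
$$A-1=-(\gamma+1)c_S\alpha^2+O(\alpha^4),\qquad B-1=(\gamma-1)c_S\alpha^2+O(\alpha^4).\tag{9}$$

**Lemma 4.** *Let $\alpha\in C^2$ have $\|\alpha\|_\infty$ below a small constant, $\int\alpha^2dq\le\eta/2$, and $\int\alpha q_U\,dx_2=0$. Let $(\bar\lambda,\psi+\bar w)$ be the $m$-th eigenpair of (5) with*
$$I+a=\operatorname{diag}(A,B,\dots,B),\qquad1+f=B .$$
*Then $R_n\gtrsim\|\bar w\|^2$ and $R_n^\lambda\gtrsim|\bar\lambda-\lambda|^2$ for every $n$.*

**Proof.** We let an integer $R\to\infty$ with $d,n,\alpha$ fixed. Given signs $\sigma_j$, define on the slab $j/R\le x_1<(j+1)/R$
$$h(x)=\sigma_jS(Rx_1-j)\,\frac{(\alpha q_U)(j/R,x_2,\dots,x_d)}{q_U(x_U)} .$$
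Then $qh$ integrates to zero in $x_1$ and in $x_2$. Also $h=\sigma_jS(Rx_1-j)\alpha+o(1)$ uniformly, and this relation may be differentiated once in any $x_i$ with $i\ge2$. Hence $p_\sigma=q(1+h)\in\mathcal N(q,\eta)$ for large $R$.

Average $p_\sigma^{\otimes n}$ over independent uniform signs. The resulting density equals $q^{\otimes n}$ whenever the $n$ points lie in distinct slabs. So the mixture converges to $q^{\otimes n}$ in total variation.

We next show that the $m$-th eigenpair $(\lambda_R,u_R)$ of $p_\sigma$ tends to $(\bar\lambda,\psi+\bar w)$ for any choices of signs. By Lemma 3, $u_R=\psi+w_R$ is bounded in $H^1$. Along a subsequence, $\lambda_R$ converges, and $u_R$ converges weakly in $H^1$ and strongly in $L^2$.

Put $\omega=(1+h)^\gamma$. Averaging over each slab shows that $\omega\to B$ and $\partial_i\omega\to\partial_iB$ for $i\ge2$, in the weak-star sense. It also shows that the periodic function
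$$P_R(x)=\int_0^{x_1}(A/\omega-1)\,dx_1'-x_1\int_0^1(A/\omega-1)\,dx_1'$$
tends uniformly to zero, as do $\partial_iP_R$ for $i\ge2$.

For smooth $z$, test the equation of $u_R$ with $z_R=z+P_R\partial_1z$. Uniformly in $x$,
$$\omega\,\partial_1z_R=A\,\partial_1z+o(1),\qquad\partial_iz_R=\partial_iz+o(1)\quad(i\ge2),\qquad z_R=z+o(1).$$
The term with $i=1$ and the mass term pass to the limit directly. For $i\ge2$, write
$$\int\omega\,\partial_iu_R\,\partial_iz\,d\mu=-\int u_R\,\partial_i(\omega\mu\,\partial_iz)\,dx$$
and use strong convergence of $u_R$. The limit solves (5) with the stated coefficients. Its inner product with $\psi$ is $1$, and its eigenvalue is within $\delta/2$ of $\lambda$. By Lemma 3 it is $(\bar\lambda,\psi+\bar w)$. Since every subsequence has such a further subsequence, the convergence is uniform in $\sigma$.

Le Cam's two-point bound, applied to $q$ and the mixture, now proves both claims. ∎

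**Lemma 5.** *Fix $C_1\ge1$, and let $J$ exceed a constant $J_0$. Let $\chi(y)\in C^2$ and $\zeta(y)\in H^2$ take values in $[0,1]$, and put $v=\int\chi^2d\mu>0$. Suppose*
$$J^{-\nu}\int\chi^2dq\le C_1\eta,\qquad\int\chi^2\zeta\,d\mu\ge v/C_1,\qquad\|\nabla\zeta\|^2\le C_1J^2v .$$
*Then, with $J_0$ and the implied constants also depending on $C_1$,*
$$R_n^\lambda\gtrsim(J^{-\nu}v)^2,\qquad R_n\gtrsim\frac{J^{-\nu}v^2}{J^2\|\zeta\|^2+J^{-2}\|L\zeta\|^2}.$$
*If there are no coordinates $y$, then $\chi$ and $\zeta$ are constants.*

**Proof.** Fix a nonzero $g\in C_c^\infty((-\frac12,\frac12)^\nu)$ that is odd in its second coordinate. For a point $x^*$ and a small constant $t$, set
$$\alpha=t\,g(J(x_U-x^*))\,\chi(y)/q_U,\qquad V=J^{-\nu}v .$$
Lemma 4 applies. By (9), Lemma 3 applies to the limiting problem with $\theta\asymp t^2\sqrt V$. In particular, (7) gives $|\bar\lambda-\lambda|\lesssim t^2V$.

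*Eigenvalue.* By (7) and (9),
$$\bar\lambda-\lambda=c_S\int\alpha^2\,\Gamma\,d\mu+O(t^4V),\qquad\Gamma=-2\gamma(\partial_1\psi)^2+(\gamma-1)(|\nabla\psi|^2-\lambda\psi^2).$$
The function $\Gamma$ is $O(1)$-Lipschitz, and $\int\Gamma\,d\mu=-2\gamma\|\partial_1\psi\|^2\le-c$. Choose $x^*$ to minimize $\Gamma$. For large $J_0$ and small $t$, we get $|\bar\lambda-\lambda|\gtrsim t^2V$.

*Eigenfunction.* Now choose $x^*$ to maximize $|\partial_1\psi|$. On the support of $\alpha$, the function $\partial_1\psi$ then has constant sign and size $\gtrsim1$. Let $\kappa\in C_c^\infty((-\frac12,\frac12)^\nu)$ equal the first coordinate near the support of $g$. Test (6) with
$$z=J^{-1}\kappa(J(x_U-x^*))\,\zeta(y).$$
Everywhere $|z|\lesssim1/J$, and on the support of $\alpha$ we have $\nabla_Uz=\zeta e_1$. Since $\psi$ does not depend on $y$,
$$|\Lambda(\psi,z)|=\Big|\int\big((A-1)\zeta\,\partial_1\psi-\lambda(B-1)\psi z\big)d\mu\Big|\ge(c-C/J)\,t^2V .$$
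The hypothesis on $\nabla\zeta$ gives $\|E(|z|+|\nabla z|)\|\lesssim t^2\sqrt V$, so $|\Lambda(\bar w,z)|\lesssim t^4V$. The last two terms of (6) are $O(t^2V/J+t^4V)$. Therefore $|[\bar w,z]|\gtrsim t^2V$.

Because $z$ is a product,
$$\|z\|_{H^2}\lesssim J^{-\nu/2}\big(J\|\zeta\|+J^{-1}\|L\zeta\|\big).$$
The claim follows from $|[\bar w,z]|\lesssim\|\bar w\|\|z\|_{H^2}$ and Lemma 4. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

**Upper bounds.** Let $p=q(1+h)\in\mathcal N(q,\eta)$. Then $h^2/3$ is a test of level $\eta$, so $\int h^2d\mu\le3\beta$. If $\beta$ is small, apply Lemma 3 with $\theta\asymp\sqrt\beta$. Otherwise the bounds are trivial, since $\operatorname{err}\le1$ and $\lambda_m(p)\lesssim1$.

**Lower bounds.** Take a level-$\eta$ test of power at least $\beta/2$, and average it over $x_U\sim q_U$. The result $\bar T(y)$ still has level $\eta$. Its power is $\gtrsim\beta$, because $d\mu_U/dq_U\lesssim1$. Let $\chi$ be a smooth approximation of $\sqrt{\bar T}$ with $\int\chi^2dq\le2\eta$ and $\int\chi^2d\mu\gtrsim\beta$. Apply Lemma 5 with $\zeta=1$ and $J$ a large constant. ∎

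**Proof of Corollary 1.** Under $\mu$, the variable $Z=\log(d\mu/dq)$ is a sum of independent, uniformly bounded block terms $Z_i$. Let $D_i=\mathbb E_\mu Z_i$. Since $\mathbb E_\mu e^{-Z_i}=1$,
$$D_i=\log\mathbb E_\mu e^{-(Z_i-D_i)}\asymp\operatorname{Var}_\mu Z_i .$$
Thus $Z$ has mean $D$ and variance of order $D$. For every real $a$,
$$\max\{\eta,\ \mu(Z\ge\log(1/\eta))\}\le\beta\le\mu(Z>a)+e^a\eta .$$
The lower bound uses the constant test and the test $\mathbf 1\{Z\ge\log(1/\eta)\}$, which has level $\eta$ by Markov's inequality.

If (2) holds, take $a=(D+\log(1/\eta))/2$. Chebyshev's inequality gives $\beta\to0$.

If (2) fails, pass to a subsequence on which its left side is bounded above, and on which $D$ is either bounded or tends to infinity. In the first case $\eta$ is bounded away from zero. In the second, the central limit theorem keeps $\mu(Z\ge\log(1/\eta))$ away from zero. So $\beta\not\to0$.

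In particular, no sequence with $\eta\ge e^{-D}$ has $\beta\to0$. Hence $\beta\gtrsim1$ uniformly in that range. Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 2

If $\gamma\ne1$, constants may depend on $d$, and we let $U$ contain all coordinates. In both cases $d\mu/dq\asymp1$ and $\beta\asymp\eta$, and $y$ has the same law under $q$ and $\mu$. By Theorem 1 and (1), we may assume that $\eta$ is below a small constant. Write $N=\lceil n\eta\rceil$.

**Step 1: the upper bound.** Theorem 1 gives $\mathrm{Bias}\lesssim\eta$, which also covers $N=1$. Suppose $n\eta>1$. Let $p=q(1+h)$, and let $w,\dot w$ be as in Lemma 3. Let $\Pi_N$ be the projection onto $\varphi_1,\dots,\varphi_N$. By (7) and Lemma 1(d),
$$\|w-\Pi_N\dot w\|^2\lesssim\eta/F(\eta)+\eta/W(N).$$
Since $[\psi,\varphi_j]=0$, the mean of the correction in Algorithm 1 is $\Pi_N\dot w$ with $f$ replaced by $\gamma h$. We have $f-\gamma h=O(h^2)$. By (8), this replacement changes $\Lambda(\psi,z)$ by $O(\sqrt{\eta/F(\eta)}\,\|z\|_{H^2})$. It therefore costs $O(\eta/F(\eta))$ in squared norm. Finally,
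$$\sum_j\operatorname{Var}\hat c_j\lesssim\frac1n\sum_{j\le N,\ j\ne m}\frac{1+\lambda_j}{(\lambda_j-\lambda)^2}\lesssim\frac{N}{nW(N)}\lesssim\frac\eta{W(N)} .$$

**Step 2: $R_n\gtrsim\eta/F(\eta)$.** Let $\ell$ attain the minimum in $F(\eta)$. The function $\ell\eta^{-2/\ell}$ decreases for $\ell\le2\log(1/\eta)$, so $\ell\ge\nu$ for small $\eta$. Put
$$J=\sqrt{F(\eta)},\qquad r=\ell-\nu,\qquad v_0=\min(1,\eta J^\nu).$$
Then $J>J_0$ by (1). Also $\eta^{r/\ell}\le\eta J^\nu\le\nu^{\nu/2}$. Hence $v_0\ge\eta^{r/\ell}$ and $J^{-\nu}v_0\asymp\eta$.

If $v_0=1$, take $\chi=1$. Otherwise $r\ge1$, and we choose a ball in $\mathbb T^r$ of volume $v_0$ and radius $\rho$. Its volume is at most $(2\pi e\rho^2/r)^{r/2}$, so $\rho^2\gtrsim r\eta^{2/\ell}$. A torus ball is a Euclidean ball intersected with a concentric cube. By scaling, the ball of radius $(1+1/r)\rho$ therefore has volume at most $ev_0$.

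Take a smooth cutoff equal to $1$ on the smaller ball and $0$ outside the larger, with gradient at most $2r/\rho\lesssim J$. Compose it with $r$ coordinates of $\Phi(y)$ to obtain $\chi$. In either case,
$$v_0\le\int\chi^4d\mu\le v=\int\chi^2d\mu\le ev_0,\qquad\|\nabla(\chi^2)\|^2\lesssim J^2v .$$

Let $\zeta=e^{\tau L}\chi^2$, where $\tau=c/J^2$ and $c$ is small. Then $0\le\zeta\le1$. The spectral theorem gives
$$\langle\chi^2,\zeta\rangle\ge\|\chi^2\|^2-\tau\|\nabla(\chi^2)\|^2\gtrsim v,$$
$$\|\zeta\|^2\le v,\qquad\|\nabla\zeta\|^2\lesssim J^2v,\qquad\|L\zeta\|^2\lesssim J^4v .$$
Lemma 5 yields $R_n\gtrsim J^{-\nu}v/J^2\asymp\eta/F(\eta)$.

**Step 3: $R_n\gtrsim\eta/W(N)$.** Use the coordinates $\tilde x=(x_U,\Phi(y))$, whose density is $\asymp1$ under both $q$ and $\mu$. By Lemma 1(b,c) and the chain rule, the $H^2$ norm is at most a constant times the flat $H^2$ norm in $\tilde x$.

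Let $r=\sqrt{W(N)}$, $\tau=\sqrt{\eta/N}$ and $J=\lceil C_2r\rceil$, with $C_2$ a large constant. For $j\le N$ put
$$k^j=2\xi^j+(2J+1)e_1+e_2,\qquad c_j=\cos(2\pi k^j\cdot\tilde x),\qquad s_j=\sin(2\pi k^j\cdot\tilde x).$$
The $k^j$ are distinct and have positive first coordinates, so these functions are orthogonal for $d\tilde x$. For signs $\sigma\in\{\pm1\}^N$ and a small constant $t$, let
$$p_\sigma=q(1+h_\sigma),\qquad h_\sigma=\frac t{q_U}\tanh\Big(\tau\sum_j\sigma_jc_j\Big).$$
The first two coordinates of each $k^j$ are odd. So $qh_\sigma$ changes sign under a half-period shift of $x_1$ or of $x_2$, and the marginals are preserved. Also $\int h_\sigma^2dq\lesssim t^2\eta$. Hence $p_\sigma\in\mathcal N(q,\eta)$.

Flipping one sign changes $h_\sigma$ by $O(t\tau)$ pointwise. The two sample laws then have KL divergence $O(nt^2\tau^2)=O(t^2)$.

Let $g(x_U)\ge0$ be a smooth bump of constant size on a cube where $\partial_1\psi$ has constant sign and size $\gtrsim1$. Put $z_j=gs_j$. Orthogonality gives $\|\sum a_jz_j\|_{H^2}\lesssim J^2|a|$. By duality,
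$$\sum_j\langle w,(-L-\lambda)z_j\rangle^2\lesssim J^4\|w\|^2\qquad\text{for all }w\in L^2.\tag{10}$$
For the linear response $\dot w_\sigma$, define
$$\Theta_j(\sigma)=[\dot w_\sigma,z_j]=-\Lambda(\psi,z_j)+\Lambda(\psi,\psi)\langle\psi,z_j\rangle .$$

Give $\sigma$ the uniform distribution. At a fixed $x$, the quantity $f=(1+h_\sigma)^\gamma-1$ is an increasing function of $\tau\sum_i\sigma_ic_i$. Its derivative is $O(t)$ everywhere and $\gtrsim t$ on $[-3,3]$. Since $N\tau^2\le1$, we have $|\tau\sum_{i\ne j}\sigma_ic_i|\le2$ with probability at least $3/4$. Therefore
$$\mathbb E[\sigma_jf(x)]=\tau\,c_j(x)\,b_j(x),\qquad b_j(x)\asymp t .$$
Moreover $\nabla\psi\cdot\nabla z_j=4\pi J\,g\,c_j\,\partial_1\psi+O(r)$, and $\int gc_j^2d\mu\gtrsim1$ for large $J$. For large $C_2$ it follows that
$$|\mathbb E[\sigma_j\Theta_j]|\gtrsim t\tau J .$$

Condition on the other signs, apply the two-point bound to $\sigma_j$, and use Jensen's inequality. Every estimator of $\Theta_j$ then has Bayes squared error $\gtrsim(\mathbb E[\sigma_j\Theta_j])^2\gtrsim\tau^2J^2$. Summing over $j$ and using (10), every estimator $\hat w$ satisfies
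$$\mathbb E\|\hat w-\dot w_\sigma\|^2\gtrsim N\tau^2/J^2\asymp\eta/W(N).$$

An eigenfunction estimator may be replaced by the nearest of the lines spanned by the $\psi+w_\sigma$, at the cost of a factor $4$. By (7), we conclude that
$$R_n\ge c\,\eta/W(N)-C\,\eta/F(\eta).$$
Combining this with Step 2 gives $R_n\gtrsim\eta/W(N)$. Finally, $\mathrm{Bias}\ge R_1\gtrsim\eta$, since $W(1)=1$. ∎

## Appendix F: Proof of Theorem 3

We may assume that $n$ is large and $\eta$ is small. Let $K=n^{1/(2s+b)}$ and $N=\lceil n\eta\rceil$. From the first half of the sample, form periodized kernel estimators $\hat q_i$ with bandwidth $1/K$. Use a kernel whose Fourier transform is smooth, even, compactly supported and equal to $1$ near zero. Set $\hat q=\prod\hat q_i$.

Parseval's identity gives, in the flat negative Sobolev norm of a block,
$$\mathbb E\|\hat q_i-q_i\|^2_{H^{-1}}\lesssim K^{-2s-2}+\frac1n\sum_{\xi\in\mathbb Z^b,\ 0<|\xi|\lesssim K}|\xi|^{-2}\lesssim r_n .$$
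The usual kernel bias bound and Bernstein's inequality on a fine grid give, with probability at least $1-1/n$,
$$\max_i\|\hat q_i-q_i\|_{C^j}\lesssim\epsilon_j:=K^{j-s}\log(nd),\qquad j=0,1,2 .$$
We work on this event, since its complement contributes at most $1/n$ to the risk. The estimator returns a constant whenever its construction is undefined. For small $c$ we have $\epsilon_2=o(1)$, so $\|\log\hat q_i\|_{C^2}\le M+1$.

**Step 1: the factorized estimate.** Enlarge $U$ to a union of boundedly many blocks that also carries the first $m+1$ product eigenfunctions of $\hat q$. Restricting to these blocks preserves the first $m+1$ eigenvalues of both operators. Lemma 3 on these blocks shows that $\hat q$ has gap at least $\delta/2$, and that $\psi(\hat q)$ is close to $\psi$.

A nonconstant factor outside $U$ would make $\psi(\hat q)$ orthogonal to $\psi$ under $\mu_{\hat q}$. So $\psi(\hat q)$ depends only on the nonrandom set $U$.

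Apply Lemma 3 on $U$, where
$$f=\gamma\sum_{\text{blocks }i\text{ in }U}\frac{\hat q_i-q_i}{q_i}+O(\epsilon_0^2).$$
Since $\|\psi\|_{C^2}\lesssim1$ and $\|f\|_\infty\lesssim\epsilon_0$,
$$|\Lambda(\psi,z)|+|\Lambda(w,z)|\lesssim\Big(\sum_{i\text{ in }U}\|\hat q_i-q_i\|_{H^{-1}}+\epsilon_0^2\Big)\|z\|_{H^2}.$$
By (6), $\mathbb E\operatorname{err}(\psi(\hat q),\psi)\lesssim r_n+\epsilon_0^4\lesssim r_n$.

Thus returning $\psi(\hat q)$ has risk $O(r_n+\eta)$. This suffices if $n\eta\le1$. It also suffices if $d>n^c$. In that case there are at least $n$ zero–one vectors with $\lceil2/c\rceil$ nonzero entries, so $W(N)\lesssim1$.

**Step 2: the correction.** Suppose $d\le n^c$ and $n\eta>1$. Run Algorithm 1 with $\hat q$, the above $N$, and the second half of the sample. Put $\epsilon=d\epsilon_0$. For small $c$,
$$\|q/\hat q-1\|_\infty\lesssim\epsilon=o(1),\qquad\epsilon^4\lesssim r_n .$$
So $\mu$ and $\mu_{\hat q}$ are uniformly comparable, and we may use Appendix B with reference density $\hat q$. Normalize
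$$\psi(q)=\psi(\hat q)+w_q,\qquad\psi(p)=\psi(\hat q)+w_p .$$

We need two bounds. First, Lemma 3 with reference $q$, followed by this renormalization, gives $\|w_p-w_q\|_{H^1}\lesssim\sqrt\eta$. Second, $w_q$ depends only on $U$, has $L^2$ norm $O(\epsilon_0)$, and satisfies
$$(L_{\hat q}+\lambda_m(\hat q))w_q=(L_{\hat q}-L_q)\psi(q)+(\lambda_m(\hat q)-\lambda)\psi(q)=O(\epsilon_1)$$
uniformly. Elliptic estimates in dimension $|U|$ [10] give $\|w_q\|_{C^1}\lesssim\epsilon_1$.

Write $p=q(1+h)$. Then $f=(p/\hat q)^\gamma-1$ satisfies $|f|\lesssim|h|+\epsilon$, so we may take $\theta\asymp\sqrt\eta+\epsilon$. In the part of $\Lambda(w_p,z)$ controlled by $|h|$, split $w_p=(w_p-w_q)+w_q$ and use (8). This gives
$$|\Lambda(w_p,z)|\lesssim\big(\epsilon\theta+\sqrt{\eta/F(\eta)}+\sqrt\eta\,\epsilon_1\big)\|z\|_{H^2}.$$
By (6) and $\eta^2\lesssim\eta/F(\eta)$,
$$\|w_p-\dot w_p\|^2\lesssim\eta/F(\eta)+\eta\epsilon_1^2+\epsilon^4 .$$
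Replacing $f$ by $\gamma(p/\hat q-1)$ changes it by $O(h^2+\epsilon^2)$, which costs no more than this bound.

For the truncation error, note that $\|\dot w_q\|\lesssim\|w_q\|+\epsilon^2$ by (6), and $\|\dot w_p-\dot w_q\|_{H^1}\lesssim\sqrt\eta$. Hence
$$\|(1-\Pi_N)\dot w_p\|^2\lesssim\|w_q\|^2+\epsilon^4+\eta/W(N).$$
Conditionally on $\hat q$, the variance is $O(\eta/W(N))$, as in Appendix E. By Step 1, the total risk is
$$O\big(r_n+\eta/W(N)+\eta/F(\eta)+\eta\epsilon_1^2\big).$$

It remains to absorb the last term. Let $\ell=\max(3,b+1)$, which is at most $d$. If $\eta\ge n^{-1/2}$, then $F(\eta)\lesssim n^{1/\ell}$. Otherwise, counting lattice points in $\ell$ coordinates gives $W(N)\lesssim n^{1/\ell}$. Since $s>2$,
$$\frac{2(s-1)}{2s+b}>\frac2{4+b}\ge\frac1\ell .$$
Therefore $\epsilon_1^2\lesssim n^{-1/\ell}\lesssim1/W(N)+1/F(\eta)$. ∎
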